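\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\bproof}{\noindent{\it Proof: }}
\newcommand{\eproof}{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\E}{\mathbf{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}

\title{Information Leakage in Paillier-Encrypted Second-order Consensus:\\
A Square-root Law on Rings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much one honest-but-curious agent learns in encrypted
consensus with secret random weights. We assume ideal encryption, exact
arithmetic, independent standard Gaussian initial states, and independent
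uniform weight factors that satisfy an explicit stability condition not
involving the network size. On a large ring of $N$ second-order agents with
nominal weight $a$, the information gained over infinite time, beyond the
agent's own state and the network averages, is $\min\{N,N^{1/2}a^{-1/4}\}$ up to
a factor $O(\log^3(N/a))$. For first-order agents it is only $O(\log^5(N/a))$.
The gap between polynomial and polylogarithmic leakage persists on two- and
three-dimensional tori, where our second-order bounds do not match. The lower
bounds come from an estimator, available on every connected graph, that uses
only the curious agent's own motion. On a chain with $aN^2\to0$, it lets an end
agent recover the initial velocities with a mean-square error per agent that
tends to zero.
\end{abstract}

\section{Introduction}

Agents that seek consensus have to influence one another, and this influence
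carries information about their initial states. One line of defense adds noise
or random offsets to the exchanged values; see, e.g., \cite{mo,nozari,gupta}.
Its privacy has been quantified by mutual information \cite{fereydounian} and by
pairwise differential privacy \cite{muffliato}. Without protection, a single
node that knows the weights can often solve for the data of distant nodes
\cite{elmrini}.

A second line of defense keeps the consensus law and hides the weights. In
\cite{ruan17,ruan19}, each weight is a product of two private random factors,
and Paillier encryption lets two neighbors compute their weighted difference.
Fang, Zamani and Chen \cite{fang} carried this mechanism from first-order to
second-order agents. They proved consensus for sufficiently small weight
variations. For known weights they showed that fast consensus exposes a
neighbor's initial state. For secret weights they argued, by counting equations
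and unknowns, that an agent with two neighbors keeps its privacy.

These analyses ask whether different initial states can explain the same
messages. (The stronger guarantee of \cite{ruan19}, that no finite range can be
inferred, needs unbounded weights in the first step.) They do not say how much
a curious agent learns. She receives infinitely many exact real numbers, so it
is not even evident that the amount is finite. They also leave open a question
raised by the comparison in \cite{fang}: with secret weights, do the order of
the dynamics and the speed of consensus matter for privacy?

In this paper we show that both matter. We consider one honest-but-curious
agent, ideal encryption, exact arithmetic, independent standard Gaussian initial
states, and bounded uniform factors drawn afresh for every link and step, under
the stability condition in Assumption~\ref{as}. Leakage is the mutual
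information between the initial states and the agent's entire view, given her
own state and the averages. On a large ring with nominal weight $a$, consensus
has a time constant of order $\tau=N^2/a$. Our main result,
Theorem~\ref{thm:main}, says that the leakage is
\[
\min\{N,\tau^{1/4}\}\ \text{ up to a factor }O(\log^3\tau)\ \text{ for second-order agents,}
\]
and $O(\log^5\tau)$ for first-order agents. For fixed weights, second-order
agents thus leak about $\sqrt N$ nats. Slowing them down to $a=N^{-2}$ raises
this to about $N$. To our knowledge, no bounds on the size of the leakage were
known for this mechanism. The proof has two parts.

The first part is an attack, analyzed on every connected graph. Second-order
networks carry waves \cite{herman}, and one node can extract spectral
information from wave dynamics \cite{sahai,franceschelli}. We use this idea to
estimate initial velocities, and show that secret weights still permit a
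spectral resolution of order $\mu^{3/2}$ near a small Laplacian eigenvalue
$\mu$. The attack reads only the attacker's own trajectory, so no stronger
cryptographic implementation of the same control law can prevent it.

The second part is a converse on rings and tori, valid for every estimator and
for infinite time. Gramians of fixed symmetric systems are known to be nearly of
low rank \cite{penzl}, but this gives no privacy in exact arithmetic, and our
matrices are random. We prove that the randomness of the weights erases
everything outside a short description of the initial state. This needs a lower
bound on the signals that the weights multiply, and an estimate of the singular
values of the random transition matrix.

Section~\ref{sec:pre} collects the preliminaries. Section~\ref{sec:main}
establishes consensus, the attack and the converse. Section~\ref{sec:ex}
evaluates the results for the parameters of \cite{fang}, and
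Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Graph Theory}

Let $\G$ be a connected undirected graph with $N\ge2$ nodes and nominal weights
$a_e>0$. Write $\mathbf 1_i$ for the $i$th unit vector. Orient each link
$e=(i,j)$ arbitrarily and put $b_e=\mathbf 1_i-\mathbf 1_j$. The Laplacian
$L=\sum_e a_eb_eb_e^\T$ has eigenvalues $0=\mu_1<\mu_2\le\dots\le\mu_N$ and
pseudoinverse $L^+$. Since $a_eb_eb_e^\T\preceq L$,
\begin{equation}\label{eq:res}
a_e\,b_e^\T L^+b_e\le1 .
\end{equation}
If all weights equal $a$, then $\mu_2\ge a/N^2$.

The \emph{torus} is the nearest-neighbor graph on $\mathbb Z_n^d$, where
$d\in\{1,2,3\}$ and $N=n^d$, with all nominal weights equal to $a$. It is a
standard model for large formations \cite{bamieh}, and for $d=1$ it is the ring.
Put $\tau=n^2/a$. Its eigenvalues are indexed by the integer vectors
$q\in(-n/2,n/2]^d$:
\begin{equation}\label{eq:torus}
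\mu(q)=4a\sum_{i=1}^d\sin^2\frac{\pi q_i}{n},\qquad
\frac{16|q|^2}{\tau}\le\mu(q)\le\frac{40|q|^2}{\tau}.
\end{equation}
Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the operator norm.

\subsection{Paillier Encryption and Secret Weights}

Suppose that agent $i$ holds a scalar $y_i^{(k)}$ at time $k$. For each link
$e=(i,j)$, its endpoints draw private factors $\omega_{e,i}^{(k)}$ and
$\omega_{e,j}^{(k)}$. All factors are independent and uniform on
$[1-\delta,1+\delta]$, with $0<\delta<1$. Uniform factors are the choice of
\cite{fang}, and each link has its own pair as in \cite{ruan19}. Define the
weight, the signal and the flow of the link by
\[
a_e^{(k)}=a_e\,\omega_{e,i}^{(k)}\omega_{e,j}^{(k)},\qquad
s_e^{(k)}=b_e^\T y^{(k)},\qquad f_e^{(k)}=a_e^{(k)}s_e^{(k)} .
\]
The weight has mean $a_e$ and variance $\sigma^2a_e^2$, where
$\sigma^2=(1+\delta^2/3)^2-1<7/9$.

The additive homomorphism of the Paillier cryptosystem \cite{paillier} lets each
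endpoint obtain the signal multiplied by the other endpoint's factor; see
\cite[Algorithm~2]{fang}. We treat the encryption as ideal and the arithmetic as
exact. An exchange then gives each endpoint exactly its own factor and the flow.

\subsection{Information and Estimation}

Entropy $H$ and mutual information $I$ are measured in nats. If $g$ is standard
normal and $[\cdot]$ rounds to the nearest integer, then, with an absolute
constant $C$,
\begin{equation}\label{eq:round}
H([tg])\le C\log(1+t^2),\qquad t\ge0 .
\end{equation}
For $t\ge1$ this follows from the bound $H(Z)\le\frac12\log(2\pi e(\E Z^2+1/12))$
for integer-valued $Z$ \cite{cover}. For $t<1$ it follows from
$\Pr([tg]=j)\le e^{-j^2/(8t^2)}$, $j\ne0$.

\begin{lemma}\label{lem:info}
Let $x$ be a standard Gaussian vector, $K$ a linear function of $x$ of rank at
most four, and $\mathcal V$ any observation. Then
$\E\big|\E[x\mid\mathcal V,K]\big|^2\le2I(x;\mathcal V\mid K)+4$.
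\end{lemma}

\bproof
Given $K$, the vector $x-\E[x\mid K]$ is standard Gaussian on a subspace. Put
$w=\E[x\mid\mathcal V,K]-\E[x\mid K]$. The Donsker--Varadhan inequality, with
the linear test function defined by $w$, shows that the posterior has relative
entropy at least $|w|^2-|w|^2/2$ with respect to this prior. Hence
$\E|w|^2\le2I(x;\mathcal V\mid K)$. Add the orthogonal term
$\E|\E[x\mid K]|^2\le4$.
\eproof

\section{Main Results}\label{sec:main}

\subsection{Second-order Systems}

The second-order network of \cite{fang} has state $x=(p,v)$ and dynamics
\begin{equation}\label{eq:second}
p^{(k+1)}=p^{(k)}+v^{(k)},\qquad
v^{(k+1)}=v^{(k)}-\sum_ef_e^{(k)}b_e,\qquad y=\gamma_1p+\gamma_2v .
\end{equation}
We compare it with the first-order network, in which $x=y=p$ and
\begin{equation}\label{eq:first}
p^{(k+1)}=p^{(k)}-\sum_ef_e^{(k)}b_e .
\end{equation}
With $L^{(k)}=\sum_ea_e^{(k)}b_eb_e^\T$, both have the form
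$x^{(k+1)}=F^{(k)}x^{(k)}$, where, respectively,
\[
F^{(k)}=\begin{pmatrix}I&I\\-\gamma_1L^{(k)}&I-\gamma_2L^{(k)}\end{pmatrix},
\qquad F^{(k)}=I-L^{(k)} .
\]
Put $\Phi_k=F^{(k-1)}\cdots F^{(0)}$. Let $\mathbb D$ be the disagreement
subspace, on which each block of $x$ has zero sum. Both $\mathbb D$ and
$\mathbb D^\perp$ are invariant under every $F^{(k)}$. The \emph{nominal} system
is obtained by replacing $L^{(k)}$ with $L$. The actual system is the nominal
one driven by the input $-\sum_e\xi_e^{(k)}b_e$, where
\begin{equation}\label{eq:noise}
\xi_e^{(k)}=(a_e^{(k)}-a_e)s_e^{(k)},\qquad
\E(\xi_e^{(k)})^2=\sigma^2a_e^2\,\E(s_e^{(k)})^2 .
\end{equation}
The initial state is always independent of the factors. Hence the $\xi_e^{(k)}$
are centered, and uncorrelated with each other and with $x^{(0)}$.

\begin{assumption}\label{as}
A number $\bar\mu\ge\mu_N$ is fixed, with $\bar\mu\ge4da$ on the torus. For
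second-order agents, $\gamma_1>0$, $\beta:=\gamma_2-\gamma_1>0$, and
\[
\gamma_2(1+\delta)^2\bar\mu\le1,\qquad\sigma^2\Gamma(\bar\mu)<1,\qquad
\Gamma(\mu):=\frac{2\gamma_1+\beta(\gamma_2+\beta)\mu}{\beta\,(4-(\gamma_2+\beta)\mu)} .
\]
For first-order agents, $(1+\delta)^2\bar\mu\le1/2$. In that case we put
$\Gamma(\mu)=\mu/(2-\mu)$, and $\sigma^2\Gamma(\bar\mu)<1$ holds automatically.
\end{assumption}

This assumption is in force from now on, and it passes to subgraphs. The
positive constants $c$ and $C$ depend only on $\gamma_1,\gamma_2,\delta,\bar\mu$
and may change from line to line. The assumption gives
\begin{equation}\label{eq:inv}
\|(F^{(k)})^{-1}\|\le C ,
\end{equation}
because the Schur complement $I-\beta L^{(k)}$ is at least
$(\gamma_1/\gamma_2)I$ for second-order agents, and $F^{(k)}\succeq I/2$ for
first-order agents.

\begin{lemma}\label{lem:mode}
Consider a nominal mode with eigenvalue $\mu\in(0,\bar\mu]$. Its impulse
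response $g_t(\mu)$ from the input to $y$ satisfies
$\sum_{t\ge1}\mu^2g_t(\mu)^2=\Gamma(\mu)\le\Gamma(\bar\mu)$. For second-order
agents, its energy $\mu p^2+v^2$ at time $k$ is at most $Ce^{-c\mu k}$ times the
initial energy.
\end{lemma}

\bproof
For first-order agents $g_t=(1-\mu)^{t-1}$, and the sum is immediate. For
second-order agents the transfer function is
$(\gamma_2z-\beta)/(z^2+\alpha_1z+\alpha_0)$, with $\alpha_1=\gamma_2\mu-2$ and
$\alpha_0=1-\beta\mu$. It is stable by the Jury test, and its squared $H_2$ norm
is
\[
\frac{(\gamma_2^2+\beta^2)(1+\alpha_0)+2\beta\gamma_2\alpha_1}
{(1-\alpha_0)((1+\alpha_0)^2-\alpha_1^2)}=\frac{\Gamma(\mu)}{\mu^2}.
\]
The function $\Gamma$ is increasing. In the coordinates $(\sqrt\mu\,p,v)$ the
mode evolves by
\[
I+\sqrt\mu\begin{pmatrix}0&1\\-\gamma_1&-\gamma_2\sqrt\mu\end{pmatrix}.
\]
For small $\mu$ this matrix has a uniformly well-conditioned eigenbasis and
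conjugate eigenvalues of squared modulus $1-\beta\mu$. The remaining values of
$\mu$ form a compact set on which it is stable.
\eproof

The next theorem gives an explicit admissible range for independent random
weights. Its proof is a mean-square small-gain argument of the kind used in
\cite{wangelia}. Independence in time is important, since periodic weights can
destroy second-order consensus by resonance \cite{baumann}.

\begin{theorem}\label{thm:cons}
Under Assumption~\ref{as}, on every connected graph and for both orders,
\[
\E|\Phi_kx|^2\le C\mu_2^{-2}e^{-c\mu_2k}|x|^2,\qquad x\in\mathbb D .
\]
Hence average consensus is reached in mean square and almost surely.
\end{theorem}

\bproof
Let $\mathbf L$ act as $L$ on each block of $x$. We construct a symmetric matrix
$P$ on $\mathbb D$ such that
\begin{equation}\label{eq:lyap}
c\mu_2I\preceq P\preceq C\mu_2^{-1}I,\qquad
\E\,F^\T PF\preceq P^{1/2}(I-c\mathbf L)P^{1/2},
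\end{equation}
where $F=F^{(k)}$. The stated bound follows by iteration, and its summability
gives almost sure convergence. For first-order agents take $P=I$, since
$(I-L^{(k)})^2\preceq I-L^{(k)}$.

For second-order agents, let $V_1(x)$ and $V_2(x)$ be the sums of $y^\T Ly$ and
of $p^\T Lp+|v|^2$, respectively, along the nominal trajectory from
$x\in\mathbb D$. Both forms split over the eigenvectors of $L$. By
Lemma~\ref{lem:mode}, on a mode $\mu$ both are at most $C(\mu p^2+v^2)/\mu$,
while $V_2\ge\mu p^2+v^2$. Moreover,
\[
V_1(0,u)\le\Gamma(\bar\mu)\,u^\T L^+u,\qquad V_2(0,u)\le C\,u^\T L^+u .
\]
Given $x$, the input $u=-\sum_e\xi_eb_e$ is centered, and
$\E\,u^\T L^+u\le\sigma^2y^\T Ly$ by \eqref{eq:res} and \eqref{eq:noise}. Thus
$V=V_1+\epsilon V_2$ satisfies
\[
\E V(Fx)\le V(x)-\big(1-\sigma^2\Gamma(\bar\mu)-C\epsilon\big)y^\T Ly
-\epsilon\,(p^\T Lp+|v|^2).
\]
Fix $\epsilon>0$ so that the first bracket is positive. On a mode $\mu$ we have
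$\epsilon(\mu p^2+v^2)\ge c\mu V$. The matrix $P$ of $V$ therefore satisfies
\eqref{eq:lyap}.
\eproof

Summing over an orthonormal basis, and including $\mathbb D^\perp$, gives
\begin{equation}\label{eq:norm}
\E\|\Phi_k\|^2\le C(N\mu_2^{-2}+k^2).
\end{equation}
The privacy analysis needs two finer properties. One bounds each link signal,
and the other bounds the number of directions that survive until time $k$.

\begin{lemma}\label{lem:var}
Let $\bar s_e^{(k)}$ be the nominal signals for the same, possibly random,
initial state. For every $t$,
\[
\max_{e,\,k\le t}a_e\E(s_e^{(k)})^2\le C\max_{e,\,k\le t}a_e\E(\bar s_e^{(k)})^2 .
\]
If $x^{(0)}$ is standard Gaussian, then $a_e\E(s_e^{(k)})^2\le C$ for all $e$
and $k$.
\end{lemma}

\bproof
We have
$s_e^{(k)}=\bar s_e^{(k)}-\sum_{j<k}\sum_{e'}b_e^\T g_{k-j}(L)b_{e'}\,\xi_{e'}^{(j)}$,
and the terms are orthogonal in mean square. By Lemma~\ref{lem:mode} and
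\eqref{eq:res},
\[
\sum_{j\ge1}\sum_{e'}a_ea_{e'}\big(b_e^\T g_j(L)b_{e'}\big)^2
=a_e\,b_e^\T\Big(\sum_{j\ge1}Lg_j(L)^2\Big)b_e\le\Gamma(\bar\mu).
\]
By \eqref{eq:noise}, the two maxima $M$ and $\bar M$ in the statement satisfy
$M\le\bar M+\sigma^2\Gamma(\bar\mu)M$. This proves the first claim. Along the
nominal trajectory, $a_e\bar s_e^2\le y^\T Ly\le C|x^{(0)}|^2$. So
$\sqrt{a_e}\,\bar s_e^{(k)}$ is a linear functional of $x^{(0)}$ of bounded
norm, which proves the second.
\eproof

\begin{lemma}\label{lem:rank}
For $1\le q\le N$ there is a random matrix $M$ of rank at most $5q$, depending
only on $\Phi_k$, such that $\E\|\Phi_k-M\|^2\le CN\mu_2^{-2}e^{-c\mu_qk}$.
\end{lemma}

\bproof
Put $r=4q$. If $r>\dim\mathbb D$, take $M=\Phi_k$. Otherwise work on
$\mathbb D$, and let a tilde denote conjugation by $P^{1/2}$, so that
$\E\tilde F^\T\tilde F\preceq I-c\mathbf L$. For a matrix $X$ with $r$ columns
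put $\Delta(X)=\det(X^\T X)^{1/r}$. At least half of the $r$ smallest
eigenvalues of $\mathbf L$ are at least $\mu_q$. Concavity of $\det^{1/r}$ and
Cauchy interlacing therefore give
\[
\E\,\Delta(\tilde FX)\le\det\big(X^\T(I-c\mathbf L)X\big)^{1/r}
\le e^{-c\mu_q/2}\Delta(X).
\]
Take $X$ with independent standard normal entries, independent of the weights.
Then $\E\Delta(X)\le\E\,\mathrm{tr}(X^\T X)/r\le2N$, and so
$\E\Delta(\tilde\Phi_kX)\le2Ne^{-c\mu_qk/2}$.

Let $\varsigma$ be the $r$th largest singular value of $\tilde\Phi_k$, and let
$U$ contain its first $r$ right singular vectors. Then
$\Delta(\tilde\Phi_kX)\ge\varsigma^2|\det U^\T X|^{2/r}$. Given the weights,
$(\det U^\T X)^2$ is distributed as a product of independent
$\chi_1^2,\dots,\chi_r^2$ variables. By Jensen's inequality, its $r$th root has
mean at least $\exp(\E\log\chi_1^2)>0$. Hence
$\E\varsigma^2\le CNe^{-c\mu_qk/2}$. Now truncate the singular value
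decomposition after $r-1$ terms, undo the conjugation using \eqref{eq:lyap}, and
add the part on $\mathbb D^\perp$, whose rank is at most two.
\eproof

\subsection{Information Leakage In Undirected Networks}

One agent, Alice, follows the protocol and records everything. She knows the
graph, the nominal weights, the gains and $\delta$. Her view $\mathcal V$
consists of her own states, her own factors and the flows on her links, at all
times $k\ge0$.

\begin{definition}\label{def:leak}
Let $x^{(0)}$ be standard Gaussian and put $K=(x_A^{(0)},\sum_ix_i^{(0)})$. The
leakage to Alice is $\I=I(x^{(0)};\mathcal V\mid K)$.
\end{definition}

We condition on $K$ because Alice learns it from any exact average consensus
protocol.

\subsubsection{Estimation From One Trajectory}

For a set $J\subset\mathbb R$, let $\Pi_J$ be the spectral projection of $L$,
and let $m(J)=|\Pi_J\mathbf 1_A|^2$ be its spectral measure at Alice. For a
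center $\mu>0$ and a width $\theta>0$, put
\[
\varphi(\nu)=\frac{\theta^2}{(\nu-\mu)^2+\theta^2},\qquad
D(\mu,\theta)=\int\Big(1+\frac\nu\mu\Big)\varphi(\nu)\,dm(\nu).
\]

\begin{theorem}\label{thm:attack}
Consider second-order agents on any connected graph, under Assumption~\ref{as}
and with standard Gaussian $x^{(0)}$. There is a constant $C_0\ge1$ such that,
whenever
\begin{equation}\label{eq:width}
C_0\mu^{3/2}\le\theta\le\mu,
\end{equation}
Alice can compute from her own positions and velocities a number
\begin{equation}\label{eq:est}
S=\mathbf 1_A^\T\varphi(L)v^{(0)}+\varepsilon,\qquad
\E[\varepsilon v^{(0)}]=0,\qquad
\E\varepsilon^2\le C\,\frac{\mu^{3/2}}{\theta}\,D(\mu,\theta).
\end{equation}
If $J_j=[\nu_j-\theta_j,\nu_j+\theta_j]$ are disjoint intervals and each pair
$(\nu_j,\theta_j)$ satisfies \eqref{eq:width}, then
\begin{equation}\label{eq:lower}
\I\ge c\sum_j\frac{m(J_j)}{D(\nu_j,\theta_j)}-2 .
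\end{equation}
\end{theorem}

\bproof
Condition \eqref{eq:width} forces $\mu\le C_0^{-2}$. Put $\lambda=\mu-\ii\theta$.
The equation $w^2+\lambda(\gamma_1+\gamma_2w)=0$ has a root
$w=\ii\sqrt{\gamma_1\lambda}+O(\mu)$, and
\[
\mathrm{Re}(\ii\sqrt\lambda)=\frac{\theta}{2\,\mathrm{Re}\sqrt\lambda}
\ge\frac{\theta}{3\sqrt\mu}.
\]
For $C_0$ large, the point $\zeta=1+w$ therefore satisfies
\begin{equation}\label{eq:zeta}
|\zeta|^2-1\ge c\theta/\sqrt\mu,\qquad|w|\le C\sqrt\mu,\qquad
|\gamma_1+\gamma_2w|\ge\gamma_1/2 .
\end{equation}
By \eqref{eq:norm}, the series $Y=\sum_ky^{(k)}\zeta^{-k-1}$ and
$\Xi_e=\sum_k\xi_e^{(k)}\zeta^{-k-1}$ converge almost surely and in mean square.
Let $\check p$ and $\check v$ be the same transforms of $p$ and $v$. From
\eqref{eq:second},
\[
w\check p=p^{(0)}+\check v,\qquad w\check v=v^{(0)}-LY-\sum_e\Xi_eb_e .
\]
Substituting into $Y=\gamma_1\check p+\gamma_2\check v$ gives
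\begin{equation}\label{eq:resolvent}
(L-\lambda)Y=v^{(0)}+\frac{\gamma_1w}{\gamma_1+\gamma_2w}\,p^{(0)}-\sum_e\Xi_eb_e .
\end{equation}

Alice computes $S=\mathrm{Re}(\ii\theta Y_A)$. This is the real part of $r^\T$
applied to the right side of \eqref{eq:resolvent}, where
$r=\ii\theta(L-\lambda)^{-1}\mathbf 1_A$. Both the real part and the squared
modulus of $\ii\theta/(\nu-\lambda)$ equal $\varphi(\nu)$. The first term of
\eqref{eq:resolvent} thus contributes $\mathbf 1_A^\T\varphi(L)v^{(0)}$. Writing
$D=D(\mu,\theta)$, we also get $|r|^2\le D$ and $r^*Lr\le\mu D$.

The other two terms are uncorrelated with $v^{(0)}$. By \eqref{eq:noise},
Lemma~\ref{lem:var} and \eqref{eq:zeta},
$\E|\Xi_e|^2\le Ca_e\sqrt\mu/\theta$. The $\Xi_e$ are mutually uncorrelated, so
\[
\E\varepsilon^2\le C\mu|r|^2+C\frac{\sqrt\mu}{\theta}\sum_ea_e|b_e^\T r|^2
\le C\frac{\mu^{3/2}}{\theta}D .
\]
This proves \eqref{eq:est}, and shows that $\E S^2\le CD$.

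For $m(J_j)>0$ put $X_j=\mathbf 1_A^\T\Pi_{J_j}v^{(0)}/\sqrt{m(J_j)}$. These are
orthonormal coordinates of $x^{(0)}$. Let $S_j$ be the statistic for
$(\nu_j,\theta_j)$. Its filter $\varphi$ is at least $1/2$ on $J_j$, so
$\E[S_jX_j]\ge\sqrt{m(J_j)}/2$. By Cauchy--Schwarz,
\[
\E\big(\E[X_j\mid\mathcal V,K]\big)^2\ge\frac{(\E[S_jX_j])^2}{\E S_j^2}
\ge c\,\frac{m(J_j)}{D(\nu_j,\theta_j)} .
\]
Sum over $j$ and apply Lemma~\ref{lem:info}.
\eproof

\begin{remark}
The order of the dynamics enters through the relation between $\lambda$ and
$\zeta$. For first-order agents it is $\lambda=1-\zeta$, and $|\zeta|>1$ keeps
$\lambda$ at distance at least $\mu$ from an eigenvalue $\mu$. For second-order
agents the distance can be of order $\mu^{3/2}$. Alice can then examine of order
$\mu^{-1/2}$ separate windows in $[\mu,2\mu]$.
\end{remark}

With weak coupling, the windows separate individual modes.

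\begin{corollary}\label{cor:chain}
In the setting of Theorem~\ref{thm:attack}, let $\G$ be a chain with all nominal
weights equal to $a$, and let Alice be at one end. From her own trajectory she
can compute $\hat v$ with
\[
\frac1N\,\E|\hat v-v^{(0)}|^2\le C\,(aN^2)^{2/5}.
\]
\end{corollary}

\bproof
Alice estimates each coordinate of $v^{(0)}$ in the eigenbasis of $L$. The limit
of her velocity gives the constant mode exactly. The other eigenvalues are
simple and equal $\mu=4a\sin^2\alpha$, where $\alpha=\pi q/(2N)$ and $1\le q<N$.
Their masses are $m=(2/N)\cos^2\alpha$, and the constant mode has mass $1/N$.

Fix $q$, put $\Delta=(a/N)\sin2\alpha\le\mu$, and let primes refer to an index
$q'\ne q$ with $0\le q'<N$. We have
$\mu'-\mu=4a\sin(\alpha'-\alpha)\sin(\alpha'+\alpha)$ and
$|\sin(\alpha'-\alpha)|\ge|q'-q|/N$. Also, $\sin(\alpha'+\alpha)$ is at least
each of $\sin\alpha\cos\alpha'$, $\frac12\sin2\alpha$ and $\frac12\sin2\alpha'$.
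It follows that
\[
|\mu'-\mu|\ge2\Delta,\qquad
\frac{m'(1+\mu'/\mu)}{(\mu'-\mu)^2}\le\frac{m}{\Delta^2(q'-q)^2}.
\]
Take $\theta=t\Delta$ with $t\le1$. Then $D(\mu,\theta)\le Cm$ and
$\sum_{q'\ne q}m'\varphi(\mu')^2\le Ct^4m$. Furthermore,
$\mu^{3/2}/\Delta\le\rho_q:=4\sqrt a\,N^2/(N-q)$.

If $\rho_q^{4/5}\le1/C_0$, choose $t=\rho_q^{1/5}$, so that \eqref{eq:width}
holds. By \eqref{eq:est}, $S/\sqrt m$ estimates the $q$th coordinate with
mean-square error at most $C(t^4+\rho_q/t)\le C\rho_q^{4/5}$. Otherwise the
estimate zero has error $1\le C_0\rho_q^{4/5}$. Finally,
$\sum_q\rho_q^{4/5}\le CN(aN^2)^{2/5}$.
\eproof

\subsubsection{Limits Of Every Estimation Strategy}

From here on $\G$ is the torus, and $n\ge n_0$ for a sufficiently large constant
$n_0$. Then $\tau\ge cn^2$ is large, and $N$ and $1/a$ are at most $\tau^C$.

A random factor hides little when the signal that it multiplies is almost zero.
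The next lemma shows that this is rare.

\begin{lemma}\label{lem:small}
For both orders there is a constant $c>0$ such that, with $\kappa=c/\log\tau$
and standard Gaussian $x^{(0)}$,
\[
\E|s_e^{(k)}|^{-\kappa}\le C\qquad\text{for all links $e$ and all }k\le2\tau .
\]
\end{lemma}

\bproof
\emph{Step 1: a test trajectory.} Fix a link $e$, parallel to the $i$th axis,
and a time $t\le2\tau$. The vector $\chi_j=\exp(2\pi\ii j_i/n)$,
$j\in\mathbb Z_n^d$, is an eigenvector of $L$ with eigenvalue $\mu\le40/\tau$.
It satisfies $|b_{e'}^\T\chi|\le|b_e^\T\chi|=2\sin(\pi/n)$ for every link $e'$.
Let $z$ be a nominal pole of this mode. Then $|z|^2=1-\beta\mu$ or $z=1-\mu$,
according to the order, and so $|z|^{-t}\le C$. Consider the nominal trajectory
with
\[
y^{(k)}=\mathrm{Re}\big(z^{k-t}\chi/b_e^\T\chi\big).
\]
For second-order agents it is obtained, before taking real parts, from
$p=y/(\gamma_1+\gamma_2(z-1))$ and $v=(z-1)p$. Its initial state $x_*$ has norm
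at most $\tau^C$. Its signals up to time $t$ are bounded by $C$, and
$\bar s_e^{(t)}=1$. For the actual system started at $x_*$, we thus have
$\E s_e^{(t)}=1$, and $\E(s_e^{(t)})^2\le C$ by Lemma~\ref{lem:var}. The
Paley--Zygmund inequality gives $\Pr(|s_e^{(t)}|\ge1/2)\ge\pi_0$ for a constant
$\pi_0>0$.

\emph{Step 2: survival from any vector.} We claim that
\begin{equation}\label{eq:survive}
\Pr\big(|\Phi_t^\T\psi|\ge\tau^{-C_1}|\psi|\big)\ge\pi_0/2,
\qquad\psi\in\mathbb D,\quad t\le2\tau .
\end{equation}
For $t\le1$ this follows from \eqref{eq:inv}. Let $t\ge2$ and $|\psi|=1$. Let
$\psi^v$ be the velocity block of $\psi$, or $\psi$ itself for first-order
agents. If $|\psi^v|<1/4$, then the velocity block
$\psi^p+(I-\gamma_2L^{(t-1)})\psi^v$ of $(F^{(t-1)})^\T\psi$ has norm at least
$1/2$. After conditioning on $F^{(t-1)}$ if necessary, we may therefore assume
that $|\psi^v|\ge1/4$ and $t\ge1$.

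Since $\psi^v$ has zero sum, some link has $|b_e^\T\psi^v|\ge\tau^{-C}$. Take
$x_*$ from Step~1 for this link and time $t-1$. With all other factors fixed,
$\psi^\T\Phi_tx_*$ is an affine function of one factor of $a_e^{(t-1)}$. Its
slope has modulus at least $a(1-\delta)|b_e^\T\psi^v|\,|s_e^{(t-1)}|$. For a
uniform factor, the modulus of an affine function is at least $\delta/2$ times
that of its slope with probability at least $1/2$. This proves
\eqref{eq:survive}.

\emph{Step 3: restarting.} Now fix $e$ and $k\le2\tau$. Let
$\psi_0\in\mathbb D$ represent the functional $x\mapsto b_e^\T y$, and put
$\psi_{j+1}=(F^{(k-1-j)})^\T\psi_j$ for $j<k$. This is a Markov chain whose
$t$-step transition matrix has the law of $\Phi_t^\T$, and
$s_e^{(k)}=\psi_k^\T x^{(0)}$. Say that a \emph{drop} occurs when $|\psi_j|$
first falls below $\tau^{-C_2}$ times its value at the preceding drop, or at
time zero if there was none.

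Start from a unit vector with $t\le k$ steps remaining. By the strong Markov
property, Markov's inequality and \eqref{eq:norm}, the probability that a drop
occurs and the final norm is still at least $\tau^{-C_1}$ is at most
$\tau^{C+2C_1-2C_2}$. Choose $C_2$ so that this is at most $\pi_0/4$. By
\eqref{eq:survive}, no drop occurs with probability at least $\pi_0/4$.
Restarting at each drop shows that the number $Q$ of drops satisfies
$\Pr(Q\ge j)\le(1-\pi_0/4)^j$.

By \eqref{eq:inv}, a drop undershoots its threshold by at most a constant
factor. Hence $|\psi_k|\ge\tau^{-C(Q+1)}$, and $\E|\psi_k|^{-\kappa}\le C$ for
$\kappa=c/\log\tau$ with $c$ small. Given the weights, $s_e^{(k)}$ equals
$|\psi_k|$ times a standard normal variable $g$. Finally,
$\E|g|^{-\kappa}\le C$ for $\kappa\le1/2$.
\eproof

Let $\G'$ be the connected graph obtained by deleting Alice. The \emph{free
system} runs the protocol on $\G'$ alone, with the same factors, from the
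initial state $x'$ of the other agents. For an integer $1\le T\le\tau$, let
$O_T$ be the random matrix that maps $x'$ to
\begin{itemize}
\item the free states of Alice's neighbors at the times $0\le k<T$, and
\item the whole free state at time $T$.
\end{itemize}
By \eqref{eq:norm}, $\E\|O_T\|^2\le\tau^C$. Put $\ell=C_*\log^2\tau$, where the
constant $C_*$ is fixed in the next proof. The following lemma bounds the
leakage over infinite time by the approximate rank of this one finite matrix.

\begin{lemma}\label{lem:erase}
For either order, suppose that a random matrix $M$ of rank at most $R$ satisfies
$\E\|O_T-M\|^2\le e^{-\ell}$, where $R\ge1$. Then $\I\le CR\ell$.
\end{lemma}

\bproof
\emph{Step 1: the data of an observer.} List in time order the flows on Alice's
links at the times $k<T$, followed by the flows on all links at the times $T$
and $T+1$. There are at most $\tau^C$ of them. Write them as
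$f_i=\alpha_i\omega_i$, where $\omega_i$ is one factor of the link that does not
belong to Alice. Then $|\alpha_i|\ge a(1-\delta)|s_i|$, with $s_i$ the
corresponding signal.

Let $W$ collect all other factors up to time $T+1$. It determines $O_T$. Put
$\mathcal F_i=\sigma(x^{(0)},W,\omega_1,\dots,\omega_{i-1})$. Then $\alpha_i$ is
$\mathcal F_i$-measurable, and $\omega_i$ is independent of $\mathcal F_i$.

Put $\eta=e^{-\ell/4}$. A singular value decomposition gives
$O_Tx'=\sum_j\varsigma_jX_ju_j$ with at most $2N$ terms. The $u_j$ are
orthonormal, and the $X_j$ are standard normal given $W$. Let $Z$ be the list of
integers $[\sqrt{2N}\varsigma_jX_j/\eta]$. Then $(W,Z)$ determines $O_Tx'$ to
within $\eta$. For $j>R$ we have $\varsigma_j\le\|O_T-M\|$. Hence
\eqref{eq:round} and Jensen's inequality give
\begin{equation}\label{eq:HZ}
H(Z\mid W)\le CR\log\big(1+\tau^C\eta^{-2}\big)+CN^2e^{-\ell}\eta^{-2}\le CR\ell .
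\end{equation}

Consider an observer who knows $(K,W,Z)$ and receives the listed flows one by
one. Up to time $T$, the actual state on $\G'$ is the free state plus a response
to the earlier flows on Alice's links. The observer can compute that response
from $W$, and she knows Alice's state exactly. Before each flow at a time $k<T$,
she therefore knows $\alpha_i$ to within $C\eta$. She also obtains a vector
$\hat x$ with $|x^{(T)}-\hat x|\le\eta$. The sums of the positions and of the
velocities at time $T$ are determined by $K$. After an orthogonal projection of
$\hat x$, the error $(\epsilon_p,\epsilon_v)=x^{(T)}-\hat x$ therefore vanishes
at Alice, has zero sums, and still has norm at most $\eta$.

\emph{Step 2: absorbing the error in two rounds of flows.} Start the
second-order dynamics at $\hat x$. Apply the actual flows at the times $T$ and
$T+1$, together with the additional inputs
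\[
u^{(T)}=\epsilon_p+2\epsilon_v,\qquad u^{(T+1)}=-\epsilon_p-\epsilon_v .
\]
After one step the error is $(\epsilon_p+\epsilon_v,-\epsilon_p-\epsilon_v)$,
and after two steps it is zero. For first-order agents take
$u^{(T)}=\epsilon_p$ and $u^{(T+1)}=0$.

These inputs have zero sum on $\G'$. They are therefore produced by additional
flows $h_i$ on a fixed spanning tree of $\G'$, with $|h_i|\le CN\eta$. Put
$h_i=0$ for all other entries of the list, including every flow on Alice's
links. Each $h_i$ is $\mathcal F_i$-measurable.

Give the observer $\tilde f_i=\alpha_i\omega_i+h_i$ in place of $f_i$. She now
knows \emph{every} $\alpha_i$ to within $C\eta$ before receiving $\tilde f_i$,
and at the end she knows $x^{(T+2)}$ exactly. Alice's entire view is thus a
function of $(K,W,Z,\tilde f)$ and of the factors after time $T+1$. Those
factors are independent of everything earlier, and $W$ is independent of
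$x^{(0)}$. Data processing and the chain rule yield
\begin{equation}\label{eq:chain}
\I\le H(Z\mid W)+\sum_iI\big(x^{(0)};\tilde f_i\mid K,W,Z,\tilde f_1,\dots,\tilde f_{i-1}\big).
\end{equation}

\emph{Step 3: the flows add almost nothing.} The conditioning variables in the
$i$th term are $\mathcal F_i$-measurable. Given $\mathcal F_i$, the variable
$\tilde f_i$ is uniform on an interval of length $2\delta|\alpha_i|$. The
observer can name in advance an interval that contains this one and has length
at most $2\delta|\alpha_i|+CN\eta$. The $i$th term is at most the expected
relative entropy between the two uniform laws. Using
$\log(1+t)\le t^\kappa/\kappa$ and Lemma~\ref{lem:small}, we bound it by
\[
\E\log\Big(1+\frac{CN\eta}{a|s_i|}\Big)
\le\frac{(\tau^C\eta)^\kappa}{\kappa}\,\E|s_i|^{-\kappa}
\le C\,\tau^{-cC_*/4}\log\tau .
\]
The constants here do not depend on $C_*$. Choose $C_*\ge1$ so large that the
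sum over the at most $\tau^C$ indices is at most one. The lemma follows from
\eqref{eq:HZ} and \eqref{eq:chain}.
\eproof

To bound the rank of $O_T$, we need to know how far an influence travels.

\begin{lemma}\label{lem:speed}
Run the protocol on any subgraph of the torus, and let $t\ge1$. Put
\[
r(t)=\lceil C(\ell+\sqrt a\,t)\rceil\ \text{ (second order)},\qquad
r(t)=\lceil C(\ell+\sqrt{at\ell})\rceil\ \text{ (first order)},
\]
with $C$ large. For all $k\le2t$ and all values of the factors, the block of
$\Phi_k$ between two nodes at torus distance at least $r(t)-1$ has norm at most
$e^{-\ell}$.
\end{lemma}

\bproof
We use the exponential weights of Davies \cite{davies}. Conjugate by the
diagonal matrix with entries $e^{\varrho\,\mathrm{dist}(i,j)}$, where $j$ is the
source node and $0<\varrho\le1$. Write $\Lambda=L^{(k)}$ and let
$\Lambda_\varrho$ be its conjugate. Off-diagonal entries are multiplied by $1$
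or $e^{\pm\varrho}$, so
\[
\|\Lambda_\varrho-\Lambda\|\le Ca\varrho,\qquad
u^\T\Lambda_\varrho u\ge u^\T\Lambda u-Ca\varrho^2|u|^2 .
\]
For second-order agents take $\varrho=1$. In the coordinates $(\sqrt a\,p,v)$,
each conjugated step has norm at most $1+C\sqrt a$. A block at distance $r$ thus
has norm at most $Ca^{-1/2}\exp(-r+C\sqrt a\,t)$.

For first-order agents, $|\Lambda u|^2\le u^\T\Lambda u$. The two inequalities
above then give $|(I-\Lambda_\varrho)u|^2\le(1+Ca\varrho^2)|u|^2$. A block at
distance $r$ has norm at most $\exp(-\varrho r+Ca\varrho^2t)$. Take
$\varrho=\min\{1,\sqrt{\ell/(at)}\}$.
\eproof

We can now prove the main result.

\begin{theorem}\label{thm:main}
Consider the torus $\mathbb Z_n^d$, $d\le3$, with nominal weight $a$, under
Assumption~\ref{as}. Let $\tau=n^2/a$, and let $\I$ be as in
Definition~\ref{def:leak}. There are constants $c,C,n_0$, depending only on
$\gamma_1,\gamma_2,\delta,\bar\mu$, such that the following hold for $n\ge n_0$.
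\begin{enumerate}
\item[(i)] For second-order agents on the ring ($d=1$, $N=n$),
\[
c\min\{N,\tau^{1/4}\}\le\I\le C\min\{N,\tau^{1/4}\}\log^3\tau .
\]
\item[(ii)] For second-order agents and $d=2,3$,
\[
c\min\{n,\tau^{1/4}\}\le\I\le C\tau^{d/(d+2)}\log^{d+2}\tau .
\]
\item[(iii)] For first-order agents, $\I\le C\log^{2d+3}\tau$.
\end{enumerate}
\end{theorem}

\bproof
\emph{Lower bounds.} Let $B=\lfloor c_1\min\{n,\tau^{1/4}\}\rfloor$ with
$c_1\le1/8$ small. For $n\ge n_0$ the number $B$ is large, and $n\le CB^2$. Put
$\theta=320B/\tau$. Choose $\lceil B/5\rceil$ disjoint intervals
$J_j=[\nu_j-\theta,\nu_j+\theta]$ inside $[80B^2/\tau,\,256B^2/\tau]$. Since
$B^2\le c_1^2\sqrt\tau$, they satisfy \eqref{eq:width} if $c_1$ is small enough.

By translation invariance, each index $q$ in \eqref{eq:torus} contributes mass
$1/N$ to $m$. Fix $q_2,\dots,q_d\in[0,B]$ and let $q_1$ run from $0$ to $4B$.
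Then $\mu(q)$ rises from at most $80B^2/\tau$ to at least $256B^2/\tau$, in
steps
\[
4a\sin\frac\pi n\,\sin\frac{\pi(2q_1+1)}n\le\theta .
\]
It visits every $J_j$, and hence $m(J_j)\ge B^{d-1}/N$.

Next we bound $\sum_jD(\nu_j,\theta)$. The centers are at least $2\theta$ apart,
so an index with $|q|\le6B$ contributes at most $C/N$. An index with $|q|>6B$
has $\mu(q)\ge2\nu_j$ for all $j$, and contributes at most
\[
\frac1N\sum_j\frac{8\theta^2}{\nu_j\,\mu(q)}\le\frac{CB}{N|q|^2}.
\]
The sum of $|q|^{-2}$ over $q\ne0$ is at most $C$, $C\log n$ or $Cn$ for
$d=1,2,3$, respectively. In each case it is at most $CB^{d-1}$. Thus
$\sum_jD(\nu_j,\theta)\le CB^d/N$, and Cauchy--Schwarz gives
\[
\sum_j\frac{m(J_j)}{D(\nu_j,\theta)}\ge\frac{B^{d-1}}N\cdot
\frac{(B/5)^2}{\sum_jD(\nu_j,\theta)}\ge cB .
\]
The lower bounds in (i) and (ii) follow from \eqref{eq:lower}.

\emph{Upper bounds.} Say that a random matrix has \emph{essential rank} at most
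$R$ if its expected squared distance, in operator norm, from some random matrix
of rank at most $R$ is at most $\tau^Ce^{-2\ell}$. We split $O_T$ into
$O(\log\tau)$ blocks of rows and add their essential ranks. For $n\ge n_0$ the
total error is at most $e^{-\ell}$, so Lemma~\ref{lem:erase} applies.

Let $\G'_r$ be the box of side $2r+1$ centered at Alice, with Alice deleted. If
$2r+1\ge n$, let $\G'_r=\G'$. This graph has at most two components. The full
box has eigenvalues at least $4a|q|^2/(2r+1)^2$, for $q\in\{0,\dots,2r\}^d$, and
the torus obeys \eqref{eq:torus}. Deleting Alice's links is a perturbation of
rank at most $2d$. So $\G'_r$ has at most $C(1+r^2\nu/a)^{d/2}$ eigenvalues
below $\nu$. Take $\nu$ to be a large multiple of $\ell/t$, and apply
Lemma~\ref{lem:rank} to each component. (A component whose eigenvalues all lie
below $\nu$ needs no approximation.) The $t$-step transition matrix of $\G'_r$
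then has essential rank at most
\begin{equation}\label{eq:rho}
R(r,t)=C\min\Big\{r^d,\ \Big(1+\frac{r^2\ell}{at}\Big)^{d/2}\Big\},
\end{equation}
where the first entry is the trivial bound by the dimension. In particular, the
rows of $O_T$ that give the state at time $T$ have essential rank at most
\begin{equation}\label{eq:last}
R(n,T)\le C(\tau\ell/T)^{d/2}.
\end{equation}

There are at most $4d$ rows for $k=0$. Split the remaining rows into the blocks
$t\le k<\min\{2t,T\}$, where $t=1,2,4,\dots$. For one block take $r=r(t)$, and
compare the free system with the system on $\G'_r$. By variation of constants,
their difference at Alice's neighbors is the response of $\G'_r$ to the free
flows across the boundary of the box. By Lemma~\ref{lem:speed} and
\eqref{eq:norm}, this difference is a linear map of $x'$ with expected squared
norm at most $\tau^Ce^{-2\ell}$.

On $\G'_r$, all rows of the block factor through the $t$-step transition matrix.
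The other factor is independent of it and has expected squared norm at most
$\tau^C$. The block therefore has essential rank at most $R(r(t),t)$. It remains
to choose $T$.

For (i), if $\sqrt a\,t\le\ell$, then $r(t)\le C\ell$. Otherwise
$r(t)^2\ell/(at)\le Ct\ell$. So \eqref{eq:rho} gives
$R(r(t),t)\le C(\ell+\sqrt{t\ell})$. Take $T=\lceil\sqrt\tau\rceil$. Summing
over the blocks and adding \eqref{eq:last} gives a total of at most
\[
C\big(\ell\log\tau+\sqrt{T\ell}+\sqrt{\tau\ell/T}\big)\le C\tau^{1/4}\log\tau .
\]
The rank of $O_T$ is also at most $2N$. Lemma~\ref{lem:erase} now proves (i).

For (ii), there are at most $4dT$ rows with $k<T$. Take
$T=\lceil\tau^{d/(d+2)}\rceil$. By \eqref{eq:last}, the total is at most
$C\tau^{d/(d+2)}\ell^{d/2}$, and Lemma~\ref{lem:erase} applies.

For (iii), if $at\le\ell$, then $r(t)\le C\ell$. Otherwise
$r(t)^2\ell/(at)\le C\ell^2$. Every block thus has essential rank at most
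$C\ell^d$. With $T=\lfloor\tau\rfloor$, the total is at most $C\ell^d\log\tau$.
Hence $\I\le C\ell^{d+1}\log\tau$.
\eproof

\begin{remark}
The upper bounds are privacy guarantees. On a ring with fixed $a$,
Lemma~\ref{lem:info} and (i) show that Alice's best estimator removes only a
fraction $O(N^{-1/2}\log^3N)$ of the total prior variance, however long she
listens. This is an average over agents, and it does not exclude good estimates
of her nearest neighbors.
\end{remark}

\begin{remark}\label{rem:repair}
Part (iii) also gives a remedy on these tori, at the price of two exchanged
scalars per link. Run two independent copies of \eqref{eq:first} on internal
variables $\tilde p$ and $\tilde v$, started at $p^{(0)}$ and $v^{(0)}$. Let
agent $i$ apply the local acceleration
\[
u_i=-(p_i-\tilde p_i-k\tilde v_i)-2(v_i-\tilde v_i).
\]
Its deviation from the average trajectory obeys a nilpotent system whose input
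tends to zero, so second-order average consensus is reached. The two runs are
independent, and the leakage is at most twice the bound in (iii). Polynomial
leakage is therefore a property of the law \eqref{eq:second}, and not of
second-order agents as such.
\end{remark}

Table~\ref{tab} summarizes Theorem~\ref{thm:main}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Network & First-order & Second-order\\
\hline\hline
ring, $a$ fixed & polylogarithmic & $N^{1/2}$\\
ring, $a=N^{-1}$ & polylogarithmic & $N^{3/4}$\\
ring, $a=N^{-2}$ & polylogarithmic & $N$\\
$d=2$, $a$ fixed & polylogarithmic & between $N^{1/4}$ and $N^{1/2}$\\
$d=3$, $a$ fixed & polylogarithmic & between $N^{1/6}$ and $N^{2/5}$\\
\hline
\end{tabular}
\caption{Leakage to one curious agent under Assumption~\ref{as}. First-order
entries are upper bounds. Second-order entries omit logarithmic factors.}
\label{tab}
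\end{table}

\section{Numerical Example}\label{sec:ex}

We evaluate the conditions in closed form for the gains $\gamma_1=0.3$ and
$\gamma_2=0.6$ of \cite{fang}. Take $\bar\mu=0.4$. This covers the four-node
network of that paper, whose Laplacian eigenvalues are $0$, $0.1$, $0.3$ and
$0.4$. It also covers every ring and chain with $a\le0.1$. For every $\delta<1$,
\[
\gamma_2(1+\delta)^2\bar\mu<0.96,\qquad
\Gamma(0.4)=\frac{0.708}{1.092}<0.65,\qquad\sigma^2\Gamma(0.4)<0.51 .
\]
So Assumption~\ref{as} holds even when the factors range over almost all of
$(0,2)$, and consensus is reached for every network size.

Fix any such $\delta$. On a large ring with $a=0.1$, the leakage lies between
$c\sqrt N$ and $C\sqrt N\log^3N$, although every agent has two neighbors and no
weight is known to anyone. Reducing the weight to $a=N^{-2}$ raises the leakage
to at least $cN$. On a chain with $a=N^{-3}$, Corollary~\ref{cor:chain} lets an
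end agent estimate the initial velocities with mean-square error $O(N^{-2/5})$
per agent. Smaller weights defeat the particular known-weight estimator of
\cite{fang}, but they can thus greatly increase the total leakage under secret
weights.

\section{Conclusion}\label{sec:con}

For independent Gaussian initial states and independent uniform weight factors,
we have determined up to logarithmic factors how much one curious agent learns
in encrypted second-order consensus on a ring. The leakage grows as the fourth
root of the consensus time, until it reaches the size of the network. With
first-order agents it is at most polylogarithmic in that time. The attack
applies to every connected graph. The converse has been proved only for tori of
dimension at most three, and the exact second-order exponent in dimensions two
and three remains open.

\begin{thebibliography}{99}

\bibitem{fang} W.~Fang, M.~Zamani, and Z.~Chen, ``Secure and privacy preserving
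consensus for second-order systems based on Paillier encryption,''
arXiv:1805.01065, 2018.

\bibitem{ruan17} M.~Ruan, M.~Ahmad, and Y.~Wang, ``Secure and
privacy-preserving average consensus,'' arXiv:1703.09364, 2017.

\bibitem{ruan19} M.~Ruan, H.~Gao, and Y.~Wang, ``Secure and privacy-preserving
consensus,'' \emph{IEEE Trans. Automatic Control}, vol.~64, 2019.

\bibitem{mo} Y.~Mo and R.~M. Murray, ``Privacy preserving average consensus,''
\emph{IEEE Trans. Automatic Control}, vol.~62, 2017.

\bibitem{nozari} E.~Nozari, P.~Tallapragada, and J.~Cort\'es, ``Differentially
private average consensus: Obstructions, trade-offs, and optimal algorithm
design,'' \emph{Automatica}, vol.~81, 2017.

\bibitem{gupta} N.~Gupta, J.~Katz, and N.~Chopra, ``Information-theoretic
privacy in distributed average consensus,'' arXiv:1809.01794, 2018.

\bibitem{fereydounian} M.~Fereydounian, A.~Mokhtari, R.~Pedarsani, and
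H.~Hassani, ``Provably private distributed averaging consensus: An
information-theoretic approach,'' arXiv:2202.09398, 2022.

\bibitem{muffliato} E.~Cyffers, M.~Even, A.~Bellet, and L.~Massouli\'e,
``Muffliato: Peer-to-peer privacy amplification for decentralized optimization
and averaging,'' arXiv:2206.05091, 2022.

\bibitem{elmrini} A.~El~Mrini, E.~Cyffers, and A.~Bellet, ``Privacy attacks in
decentralized learning,'' arXiv:2402.10001, 2024.

\bibitem{herman} I.~Herman, D.~Martinec, and J.~J.~P. Veerman, ``Transients of
platoons with asymmetric and different Laplacians,'' arXiv:1504.06075, 2015.

\bibitem{sahai} T.~Sahai, A.~Speranzon, and A.~Banaszuk, ``Hearing the clusters
of a graph: A distributed algorithm,'' \emph{Automatica}, vol.~48, 2012.

\bibitem{franceschelli} M.~Franceschelli, A.~Gasparri, A.~Giua, and C.~Seatzu,
``Decentralized estimation of Laplacian eigenvalues in multi-agent systems,''
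\emph{Automatica}, vol.~49, 2013.

\bibitem{penzl} T.~Penzl, ``Eigenvalue decay bounds for solutions of Lyapunov
equations: The symmetric case,'' \emph{Systems \& Control Letters}, vol.~40,
2000.

\bibitem{bamieh} B.~Bamieh, M.~R. Jovanovi\'c, P.~Mitra, and S.~Patterson,
``Coherence in large-scale networks: Dimension-dependent limitations of local
feedback,'' \emph{IEEE Trans. Automatic Control}, vol.~57, 2012.

\bibitem{paillier} P.~Paillier, ``Public-key cryptosystems based on composite
degree residuosity classes,'' in \emph{Proc. EUROCRYPT}, 1999.

\bibitem{cover} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information
Theory}, 2nd ed. Wiley, 2006.

\bibitem{wangelia} J.~Wang and N.~Elia, ``Distributed averaging under
constraints on information exchange: Emergence of L\'evy flights,'' \emph{IEEE
Trans. Automatic Control}, vol.~57, 2012.

\bibitem{baumann} F.~Baumann, I.~M. Sokolov, and M.~Tyloo, ``Periodic coupling
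inhibits second-order consensus on networks,'' arXiv:2008.08163, 2020.

\bibitem{davies} E.~B. Davies, ``Explicit constants for Gaussian upper bounds on
heat kernels,'' \emph{American Journal of Mathematics}, vol.~109, 1987.

\end{thebibliography}

\end{document}
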